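\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\Vert #1\Vert_2}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A Carleson inequality for posterior mean estimators]{On the vanishing viscosity limit of Bayesian posterior mean estimators: a Carleson inequality for all log-concave priors}
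\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Gaussian denoising with a log-concave prior on $\Rn$, the posterior mean estimate is determined by a viscous Hamilton--Jacobi equation and the maximum a posteriori estimate by a first-order one. Darbon and Langlois proved that the first estimate converges to the second as the viscosity $\eps$ vanishes. The worst-case error is now known exactly and has order $\sqrt\eps$. We prove that, on average over the data, no prior can sustain an error of this order over more than a bounded number of scales. More precisely, the $p$-th power of the error divided by $\sqrt\eps$ satisfies a Carleson inequality for the measure $dx\,d\eps/\eps$, with $p=O(n^2)$ and with a constant that does not depend on the prior. We obtain the same inequality for the posterior covariance, and a uniform $p$-variation bound for the Hessians of the viscous solutions. No smoothness is assumed. An example shows that the exponent must be at least $n-1$, and that there is no improved rate valid for every small $\eps$.
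\end{abstract}

\maketitle

\section{Introduction}

Two standard ways of recovering an image from a noisy observation are to minimize an energy and to average against the Gibbs distribution of that energy. The first is fast. The second avoids some artifacts of the first and comes with a measure of uncertainty. This paper is about how far apart the two reconstructions can be at low temperature, when nothing is known about the regularization term except that it is convex.

Let $x\in\Rn$ be the observed image, let $J\colon\Rn\to\R\cup\{+\infty\}$ be a convex regularization term, and let $t,\eps>0$. With the energy $\Phi(y|x,t)=\frac1{2t}\nrm{x-y}^2+J(y)$, the maximum a posteriori (MAP) and posterior mean (PM) estimates are
\[
u_{MAP}(x,t)=\argmin_{y\in\Rn}\Phi(y|x,t),\qquad
u_{PM}(x,t,\eps)=\frac{\int y\,e^{-\Phi(y|x,t)/\eps}\,dy}{\int e^{-\Phi(y|x,t)/\eps}\,dy}.
\]
Both are described by Hamilton--Jacobi (HJ) partial differential equations (PDEs). The functions
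\begin{equation}\label{eq:S}
S_0(x,t)=\min_y\Phi(y|x,t),\qquad
S_\eps(x,t)=-\eps\ln\Big(\frac1{(2\pi t\eps)^{n/2}}\int e^{-\Phi(y|x,t)/\eps}\,dy\Big)
\end{equation}
solve, for $\eps=0$ and $\eps>0$ respectively, the equation
\begin{equation}\label{eq:HJ}
\frac{\partial S_\eps}{\partial t}+\frac12\nrm{\nabla_xS_\eps}^2=\frac\eps2\Delta_xS_\eps\quad\text{in }\Rn\times(0,+\infty)
\end{equation}
with initial data $J$, and $u_{MAP}=x-t\nabla_xS_0$. The main theorem of Darbon and Langlois \cite[Theorem 3.1]{DL} identifies $u_{PM}$ with $x-t\nabla_xS_\eps$ and shows that $S_\eps$ and its first derivatives converge as $\eps\to0$. In particular, $u_{PM}\to u_{MAP}$.

The error in this limit has been studied in several papers, partly because $u_{PM}$ also serves as a derivative-free approximation of the proximal mapping \cite{OHF,TFHO}. First, it is at most $\sqrt{nt\eps}$ by \cite[Proposition 4.4]{DL}. Morales, P\'erez-Aros and Vilches \cite{MPV} proved this bound for weakly convex $J$, with an adjusted constant. They also obtained the order $\eps$ when $J$ has a Lipschitz Hessian or is the indicator of a convex set with $C^{2,1}$ boundary. Second, Contador, P\'erez-Aros and Vilches \cite{CPV} found the best constant:
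\begin{equation}\label{eq:CPV}
\frac{\nrm{u_{PM}(x,t,\eps)-u_{MAP}(x,t)}}{\sqrt{t\eps}}\le\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}.
\end{equation}
Third, the optimal rate $\eps|\ln\eps|$ is known for the values $S_\eps-S_0$ \cite{CD,CG}, and it improves to $\eps$ almost everywhere for semiconcave Lipschitz data \cite{LTY}. These last results concern the solutions and not their gradients.

Inequality \eqref{eq:CPV} settles the question for a single value of $\eps$. It leaves open whether one prior can produce an error of order $\sqrt{t\eps}$ for many values of $\eps$ and many images at once. We show that it cannot. Although the right-hand side of \eqref{eq:CPV} is not integrable against $d\eps/\eps$, the left-hand side satisfies
\begin{equation}\label{eq:intro}
\frac1{|\cC|}\int_{\cC}\int_0^{\eps_0}\Big(\frac{\nrm{u_{PM}(x,t,\eps)-u_{MAP}(x,t)}}{\sqrt{t\eps}}\Big)^{p}\,\frac{d\eps}\eps\,dx\le C_n.
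\end{equation}
Here $p$ and $C_n$ depend only on $n$, and $\cC$ is a natural neighborhood of an arbitrary image at the temperature $\eps_0$.

\subsection{Contributions}
Theorem~\ref{thm:main} proves \eqref{eq:intro} with $p=O(n^2)$ for every regularization term allowed in \cite{DL}. It also goes one derivative further than \cite[Theorem 3.1(iv)]{DL}. The normalized posterior covariance and the finite-difference Jacobian of $u_{MAP}$ differ by a quantity that obeys the same inequality, and the curve $\eps\mapsto t\nabla_x^2S_\eps(x,t)$ has bounded $p$-variation on average. None of the constants depends on $J$. Proposition~\ref{prop:bounds} deduces that, in the mean over $x$, the order in \eqref{eq:CPV} improves by a power of a logarithm for most $\eps$ in any long range of temperatures.

Proposition~\ref{prop:opt} shows that the form of the theorem is forced. No rate better than $o(\sqrt\eps)$ holds for all small $\eps$, even for one prior and in $L^1$, and \eqref{eq:intro} fails for $1\le p<n-1$. We do not determine the best exponent, which lies between $n-1$ and a constant times $n^2$.

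The models for \eqref{eq:intro} are Dorronsoro's quantitative form of Rademacher's theorem \cite{Dor} and the Carleson packing conditions of David and Semmes \cite{DS}, from whom we borrow the stopping time method. The exponent in Dorronsoro's theorem is $2$, and here that exponent fails for $n\ge4$. The difficulty is that the posterior distribution of a nonsmooth prior can be arbitrarily thin, in directions that change with $x$ and $\eps$. We therefore replace Euclidean balls by balls of Thompson's metric \cite{Tho} on an epigraph; they play the part of Macbeath regions \cite{Mac} in convex geometry. The one deep result that we use is the variation inequality for averages on the line, Theorem~\ref{thm:var}.

\subsection{Organization}
Section~\ref{sec:back} collects the tools. Section~\ref{sec:main} gives the set-up, the main theorem and two examples. Section~\ref{sec:prop} derives bounds and limits from the theorem and discusses its optimality. The longer proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

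\section{Background}\label{sec:back}

We write $\nrm{\cdot}$ for the Euclidean norm and the associated operator norm, $e_1,\dots,e_n$ for the standard basis, and $|E|$ for Lebesgue measure. Sums and differences of sets are Minkowski sums. The letter $C$ denotes absolute constants and $C_n$ constants that depend only on $n$. Both may change from line to line. General references are \cite{Roc,Sch}.

\begin{defn}[Convex functions and conjugates]
The class $\Gamma_0(\Rn)$ consists of the proper, lower semicontinuous, convex functions $F\colon\Rn\to\R\cup\{+\infty\}$, and $\dom F=\{F<+\infty\}$. The conjugate $F^*(x)=\sup_y\{\ip xy-F(y)\}$ satisfies $F^{**}=F$. If $F-\frac12\nrm\cdot^2\in\Gamma_0(\Rn)$, then $F^*$ is finite and differentiable, $\nabla F^*$ is $1$-Lipschitz, and $\nabla F^*(x)$ is the unique maximizer.
\end{defn}

\begin{defn}[Convex bodies]
A convex body is a compact convex set with non-empty interior. If $A$ is a convex body with centroid $c$, the Minkowski--Radon inclusion \cite[Section 2.3]{Sch} states that
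\begin{equation}\label{eq:centroid}
-(A-c)\subset n(A-c),\qquad\text{and hence}\qquad c+\tfrac1{n+1}(A-A)\subset A.
\end{equation}
If $A=-A$, then John's ellipsoid theorem gives $|A|\,|A^\circ|\le C_n$ for the polar body $A^\circ$.
\end{defn}

\begin{defn}[Variation]
For $q\ge1$ and a family $(a_h)_{h\in I}$ in a normed space, where $I\subset\R$, put
\[
V_q(a_h:h\in I)=\sup_{h_0<\dots<h_N\text{ in }I}\Big(\sum_{i=1}^N\Vert a_{h_i}-a_{h_{i-1}}\Vert^q\Big)^{1/q}.
\]
\end{defn}

The next inequality goes back to Bourgain \cite{Bou} in $L^2$. For $L^q$ with $1<q<\infty$, see \cite{JKRW,JSW}.

\begin{thm}[Variation inequality for averages]\label{thm:var}
For every $\varphi\in L^3(\R)$,
\[
\int_\R V_3\Big(\frac1h\int_s^{s+h}\varphi:h>0\Big)^3ds\le C\int_\R|\varphi|^3.
\]
\end{thm}

\section{Quantitative connections between posterior mean estimators and first-order Hamilton--Jacobi equations}\label{sec:main}

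\subsection{Set-up}
We make two assumptions on the regularization term:
\begin{enumerate}
\item[(A1)] $J\in\Gamma_0(\Rn)$,
\item[(A2)] $\dom J$ has non-empty interior.
\end{enumerate}
The third assumption of \cite{DL}, which normalizes $\inf J$ to be zero, is not needed. The posterior distribution has density proportional to $e^{-\Phi(y|x,t)/\eps}$, and $\mathbb E_J$ and $\Cov_J$ denote its expectation and covariance. Differentiating \eqref{eq:S} gives
\[
u_{PM}=x-t\nabla_xS_\eps,\qquad \frac{\Cov_J(y)}{t\eps}=\nabla_xu_{PM}=I-t\nabla_x^2S_\eps.
\]
For $h>0$, let $\nabla^hu_{MAP}(x,t)$ be the matrix with columns $(u_{MAP}(x+he_i,t)-u_{MAP}(x,t))/h$. The two errors to be estimated are
\[
\cE_1(x,t,\eps)=\frac{\nrm{u_{PM}-u_{MAP}}}{\sqrt{t\eps}},\qquad
\cE_2(x,t,\eps)=\Big\Vert\frac{\Cov_J(y)}{t\eps}-\nabla^{\sqrt{t\eps}}u_{MAP}\Big\Vert_2 .
\]

We average them over sets adapted to the posterior distribution. The region of high posterior density
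\[
A(x,t,\eps)=\{y:\Phi(y|x,t)\le S_0(x,t)+\eps\}
\]
is a convex body by (A1) and (A2). The \emph{cell} of $x_0$ at the temperature $\eps_0$ is
\[
\cC(x_0,t,\eps_0)=\Big\{x:\ip{x-x_0}{y-y'}\le\frac{t\eps_0}4\ \text{ for all }y,y'\in A(x_0,t,\eps_0)\Big\}.
\]
It consists of the images $x$ for which the ratio of the posterior densities at $x$ and $x_0$ varies by a factor of at most $e^{1/4}$ on $A(x_0,t,\eps_0)$. That region has diameter at most $2\sqrt{2t\eps_0}$. Hence the cell is a convex body containing the ball of radius $\sqrt{t\eps_0}/12$ about $x_0$, and every bounded set lies in a cell.

\subsection{The vanishing viscosity limit across scales}

\begin{thm}[A Carleson inequality for initial data in $\Gamma_0(\Rn)$]\label{thm:main}
There is an absolute constant $C_0$ such that the following statements hold with $p=C_0n^2$. Let $J$ satisfy (A1)--(A2), let $x_0\in\Rn$, $t>0$ and $\eps_0>0$, and put $\cC=\cC(x_0,t,\eps_0)$.
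\begin{enumerate}
\item[(i)] (Posterior mean)
\[
\frac1{|\cC|}\int_\cC\int_0^{\eps_0}\cE_1(x,t,\eps)^p\,\frac{d\eps}\eps\,dx\le C_n.
\]
\item[(ii)] (Posterior covariance)
\[
\frac1{|\cC|}\int_\cC\int_0^{\eps_0}\cE_2(x,t,\eps)^p\,\frac{d\eps}\eps\,dx\le C_n.
\]
\item[(iii)] (Variation of the Hessian)
\[
\frac1{|\cC|}\int_\cC V_p\big(t\nabla_x^2S_\eps(x,t):0<\eps\le\eps_0\big)^p\,dx\le C_n.
\]
\end{enumerate}
The constant $C_n$ does not depend on $J$, $x_0$, $t$ or $\eps_0$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{rem}
The weakly convex terms of \cite{MPV,CPV} are covered as well. Suppose $J'=J+\frac\rho2\nrm\cdot^2$ satisfies (A1)--(A2) and $t\rho<1$. Then the posterior distribution of $J$ at $(x,t)$ is that of $J'$ at $(x,t)/(1-t\rho)$.
\end{rem}

The first example explains the average over $x$. The second describes the cells for a prior used in imaging.

\begin{example}[A positivity constraint]
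Let $n=1$ and let $J$ be $0$ on $[0,+\infty)$ and $+\infty$ elsewhere. With $z=x/\sqrt{t\eps}$,
\[
\cE_1(x,t,\eps)=\frac{e^{-z^2/2}}{\int_{-\infty}^ze^{-s^2/2}\,ds}+\min(z,0).
\]
This equals $\sqrt{2/\pi}$ at $z=0$ and is $O(1/|z|)$ for large $|z|$. The inner integral in Theorem~\ref{thm:main}(i) is therefore infinite at $x=0$ and has order $\ln(1/|x|)$ nearby. So the average over $x$ cannot be replaced by a supremum.
\end{example}

\begin{example}[Total variation]\label{ex:tv}
Suppose $J$ is $\Lambda$-Lipschitz. For the anisotropic total variation with four neighbors per pixel, one can take $\Lambda=4\sqrt n$. Since $\nrm{x-u_{MAP}}\le t\Lambda$,
\[
\Phi(y|x,t)-S_0(x,t)\le\tfrac1{2t}\nrm{y-u_{MAP}}^2+2\Lambda\nrm{y-u_{MAP}}.
\]
If $\eps_0\ge t\Lambda^2$, then $A(x_0,t,\eps_0)$ contains a ball of radius $\sqrt{t\eps_0}/3$. The cell then lies between the balls of radii $\frac1{12}\sqrt{t\eps_0}$ and $\frac38\sqrt{t\eps_0}$ about $x_0$. Thus Theorem~\ref{thm:main} holds on the smaller ball, with a constant that depends only on $n$.
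\end{example}

\section{Properties of the error between the two estimators}\label{sec:prop}

\subsection{Bound and limit properties}
The next proposition translates Theorem~\ref{thm:main} to Euclidean balls and to individual temperatures.

\begin{prop}[Bounds and limits]\label{prop:bounds}
Keep the assumptions and notation of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] The three inequalities hold with $\cC$ replaced by the ball of radius $\sqrt{t\eps_0}/12$ about $x_0$, and with $C_n$ replaced by $C_n\exp\big((S_{\eps_0}(x_0,t)-S_0(x_0,t))/\eps_0\big)$.
\item[(ii)] Let $0<\eps_1<\eps_0$ and $0<\eta<1$. For all $\eps\in[\eps_1,\eps_0]$, except for a proportion at most $\eta$ in the measure $d\eps/\eps$,
\[
\Big(\frac1{|\cC|}\int_\cC\nrm{u_{PM}-u_{MAP}}^p\,dx\Big)^{1/p}\le\frac{C_n\sqrt{t\eps}}{(\eta\ln(\eps_0/\eps_1))^{1/p}}.
\]
\item[(iii)] For almost every $x$, $\cE_1\to0$ and $\nabla_x^2S_\eps\to\nabla_x^2S_0$ as $\eps\to0$.
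\end{enumerate}
\end{prop}

\begin{proof}
Proof of (i): Let $A=A(x_0,t,\eps_0)$. The cell is a translate of $\frac{t\eps_0}4(A-A)^\circ$, so $|\cC|\le C_n(t\eps_0)^n/|A|$. By convexity, $|A(x_0,t,h\eps_0)|\le\max(1,h)^n|A|$. Therefore
\[
(2\pi t\eps_0)^{n/2}e^{-(S_{\eps_0}-S_0)(x_0,t)/\eps_0}=\int_0^\infty e^{-h}|A(x_0,t,h\eps_0)|\,dh\le C_n|A|.
\]
So the ratio of $|\cC|$ to the volume of the ball is at most $C_ne^{(S_{\eps_0}-S_0)(x_0,t)/\eps_0}$.

Proof of (ii): Apply Markov's inequality to Theorem~\ref{thm:main}(i).

Proof of (iii): For almost every $x$, the functions $\cE_1^p$ and $\cE_2^p$ are integrable against $d\eps/\eps$ near $0$. By \eqref{eq:smooth} below, $\cE_1$ and $\cE_2$ are Lipschitz in $\ln\eps$, so they tend to $0$. By Rademacher's theorem, $\nabla^hu_{MAP}\to I-t\nabla_x^2S_0$ almost everywhere as $h\to0$.
\end{proof}

\subsection{Optimality properties}
The exceptional temperatures in Proposition~\ref{prop:bounds}(ii) do occur, and the exponent in Theorem~\ref{thm:main}(i) has to grow with the dimension.

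\begin{prop}[Lower bounds]\label{prop:opt}
Let $n\ge2$ and let $\omega$ be a positive function with $\omega(\eps)\to0$ as $\eps\to0$. There is a function $J$, bounded below and satisfying (A1)--(A2), such that
\begin{enumerate}
\item[(i)] $\displaystyle\int_{[0,2]^n}\int_0^1\cE_1(x,1,\eps)^q\,\frac{d\eps}\eps\,dx=+\infty$ whenever $1\le q<n-1$,
\item[(ii)] $\displaystyle\limsup_{\eps\to0}\frac1{\omega(\eps)}\int_{[0,2]^n}\cE_1(x,1,\eps)\,dx=+\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Conclusion}

We gave a quantitative form of the vanishing viscosity limit that links posterior mean and MAP estimators. It holds for every log-concave prior with constants that depend only on the dimension, and it controls both the gradient and the Hessian of the solution to \eqref{eq:HJ}. On average over a cell, the worst-case order $\sqrt{t\eps}$ is reached at only boundedly many scales.

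Two questions remain. The best exponent is not known, and our constants $C_n$ are far too large to be of numerical use for images. It would be interesting to know whether structured priors such as total variation satisfy a version of Theorem~\ref{thm:main} in which neither the exponent nor the constant per pixel depends on $n$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

The error $u_{PM}-u_{MAP}$ is a logarithmic gradient of a mixture of the volumes $|A(x,t,\eps)|$. So we must show that these volumes rarely change when $x$ moves by $\sqrt{t\eps}$. We proceed in four steps.
\begin{enumerate}
\item[Step 1.] Introduce a metric on images for each temperature.
\item[Step 2.] Give two conditions under which the volume barely decreases.
\item[Step 3.] Show by $n+1$ rounds of stopping times that these conditions rarely fail.
\item[Step 4.] Pass from volumes to the posterior mean and covariance.
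\end{enumerate}

Replacing $(J,t,\eps)$ by $(tJ,1,t\eps)$, we may assume $t=1$, and we drop $t$ from the notation. Let $K=(J+\frac12\nrm\cdot^2)^*=\frac12\nrm\cdot^2-S_0$ and $u=u_{MAP}=\nabla K$. Put
\[
D(x,y)=\Phi(y|x)-S_0(x),\qquad \kappa_x(w)=K(x+w)-K(x)-\ip{u(x)}w\ge0.
\]
The function $D(x,y)=J(y)+\frac12\nrm y^2+K(x)-\ip xy$ is convex in each variable. It vanishes at $y=u(x)$ and is at least $\frac12\nrm{y-u(x)}^2$. Moreover,
\begin{align}
D(x+w,y)&=D(x,y)-\ip w{y-u(x)}+\kappa_x(w),\label{eq:three}\\
\kappa_x(w)&=\max_y\{\ip w{y-u(x)}-D(x,y)\}.\label{eq:kappa}
\end{align}
The maximum is attained at $y=u(x+w)$, where $D(x,y)=\kappa_{x+w}(-w)\le\frac12\nrm w^2$.

In Steps 1--3 we fix a number $\theta$ and a vector $\nu$ with
\[
0<\theta\le\frac1{100n},\qquad 0<\nrm\nu\le1,\qquad\text{and we put}\qquad r=6\ln(1/\theta).
\]
Factors such as $C^n$, $n^2$ and $\ln(1/\theta)$ will be absorbed in $\theta^{-Cn}$.

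\subsection*{Step 1. A family of metrics}
Let $A_\eps(x)=\{y:D(x,y)\le\eps\}$. By convexity,
\begin{equation}\label{eq:scale}
A_\eps(x)-u(x)\subset A_{\lambda\eps}(x)-u(x)\subset\lambda(A_\eps(x)-u(x))\qquad(\lambda\ge1).
\end{equation}
Define
\[
M_\eps(x)=\frac{A_\eps(x)-A_\eps(x)}\eps,\qquad P_\eps(x)=\frac{A_\eps(x)-A_{\theta^2\eps}(x)}\eps,\qquad\Vert w\Vert_{x,\eps}=\max_{q\in M_\eps(x)}\ip wq.
\]
By \eqref{eq:scale}, the bodies $M_\eps(x)$ and $P_\eps(x)$ grow as $\eps$ decreases, and
\begin{equation}\label{eq:PM}
\theta^2M_\eps(x)\subset P_\eps(x)\subset M_\eps(x),\qquad\Vert w\Vert_{x,\eps}\le3\nrm w/\sqrt\eps.
\end{equation}
The cell is $\cC(x,\eps)=\{x+w:\Vert w\Vert_{x,\eps}\le\frac14\}$. Finally, let
\[
d_\eps(x,x')=\sup_{y\in\dom J}\Big|\ln\frac{D(x',y)+\eps}{D(x,y)+\eps}\Big|.
\]
This is Thompson's metric of the epigraph of $K$, restricted to the graph of $K+\eps$. Writing the logarithm as an integral of $ds/(s+\eps)$ shows that $d_{\lambda\eps}\le d_\eps\le\lambda d_{\lambda\eps}$ for $\lambda\ge1$.

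\begin{lem}[Metrics and norms]\label{lem:metric}
Let $x,x',w\in\Rn$ and $\eps>0$.
\begin{enumerate}
\item[(i)] If $\Vert w\Vert_{x,\eps}\le\frac12$, then $d_\eps(x,x+w)\le2\Vert w\Vert_{x,\eps}$. In particular, $d_\eps$ is finite and continuous.
\item[(ii)] $\Vert w\Vert_{x,\eps}\le2\exp d_\eps(x,x+w)$.
\item[(iii)] If $R\ge1$, $\Vert w\Vert_{x,\eps}\le R$, $\kappa_x(w)\le R\eps$ and $0<\lambda<1$, then $d_\eps(x,x+(1-\lambda)w)\le\ln(3R/\lambda)$.
\item[(iv)] If $s=d_\eps(x,x')$, then $M_\eps(x')\subset e^{2s}M_\eps(x)$ and $P_{\theta\eps}(x')\subset e^{2s/\theta^3}P_{\theta\eps}(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $D=D(x,y)$. By \eqref{eq:scale},
\begin{equation}\label{eq:lin}
|\ip w{y-u(x)}|\le\Vert w\Vert_{x,\eps}\max(\eps,D).
\end{equation}

Proof of (i): Let $s=\Vert w\Vert_{x,\eps}$. By \eqref{eq:kappa} and \eqref{eq:lin}, $\kappa_x(w)\le s\eps$. By \eqref{eq:three}, the ratio $(D(x+w,y)+\eps)/(D+\eps)$ then lies in $[1-s,1+2s]$.

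Proof of (ii): Let $s=d_\eps(x,x+w)$. For $y,y'\in A_\eps(x)$, \eqref{eq:three} gives
\[
\ip w{y-y'}\le D(x,y)+D(x+w,y')\le\eps+(2e^s-1)\eps.
\]

Proof of (iii): Let $D'=D(x+(1-\lambda)w,y)$. By \eqref{eq:three} and \eqref{eq:lin}, $D'+\eps\le3R(D+\eps)$. By \eqref{eq:three} and \eqref{eq:kappa}, $D'\ge D-(1-\lambda)(D+\kappa_x(w))\ge\lambda D-R\eps$. Hence $D+\eps\le(2R/\lambda)(D'+\eps)$.

Proof of (iv): Since $2e^s-1\le e^{2s}$, we have $A_\eps(x')\subset A_{e^{2s}\eps}(x)$. Thus $M_\eps(x')\subset e^{2s}M_{e^{2s}\eps}(x)\subset e^{2s}M_\eps(x)$. The same argument applies to $P_{\theta\eps}$, because $d_{\theta\eps}\le d_{\theta^3\eps}\le d_\eps/\theta^3$.
\end{proof}

For $h>0$, let $a^\nu_h(x)=(u(x+h\nu)-u(x))/h$. If $\nrm{\nu'}\le1$, then $\ip{a_h^\nu(x)}{\nu'}$ is the average over $[0,h]$ of the derivative of the $1$-Lipschitz function $s\mapsto\ip{u(x+s\nu)}{\nu'}$. Let $Q$ be a convex body. On each line parallel to $\nu$, apply Theorem~\ref{thm:var} to this derivative, set equal to zero outside $Q+[0,h_0]\nu$. Fubini's theorem gives
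\begin{equation}\label{eq:vara}
\int_QV_3\big(\ip{a_h^\nu(x)}{\nu'}:0<h\le h_0\big)^3dx\le C\,\big|Q+[0,h_0]\nu\big|.
\end{equation}
We shall follow the second difference
\begin{equation}\label{eq:f}
f_\eps(x)=\frac\theta\eps\Big[(1-\theta)K(x)+\theta K(x+v/\theta)-K(x+v)\Big],\qquad v=\sqrt\eps\,\nu.
\end{equation}

\begin{lem}[Second differences]\label{lem:f}
The function $f_\eps$ takes values in $[0,\frac12]$ and is $4$-Lipschitz for $d_\eps$. For every convex body $Q$,
\[
\int_QV_3(f_\eps(x):0<\eps\le\eps_0)^3\,dx\le C\,\big|Q+[0,\sqrt{\eps_0}/\theta]\nu\big|.
\]
\end{lem}

\begin{proof}
The bracket in \eqref{eq:f} is non-negative by convexity. It equals $\theta\kappa_x(v/\theta)-\kappa_x(v)$, which is at most $\eps/(2\theta)$.

By \eqref{eq:kappa}, the bracket also equals $m_\theta(x)-m_1(x)$, where $m_\lambda(x)=\max_y\{\ip vy-\lambda D(x,y)\}$. For $\lambda\in\{\theta,1\}$, the maximizer satisfies $\lambda(D(x,y)+\eps)\le\eps/(2\lambda)+\lambda\eps\le\eps/\theta$. Use it as a competitor at $x'$, and then exchange $x$ and $x'$. With $s=d_\eps(x,x')$, this gives $|m_\lambda(x)-m_\lambda(x')|\le(e^s-1)\eps/\theta$. So $|f_\eps(x)-f_\eps(x')|\le4s$ if $s\le1$, and the case $s>1$ is trivial.

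Since $\kappa_x(h\nu)=h^2\int_0^1s\ip{a^\nu_{sh}(x)}\nu\,ds$, we have
\[
f_\eps(x)=\int_0^1s\,\big\langle a^\nu_{s\sqrt\eps/\theta}(x)-\theta a^\nu_{s\sqrt\eps}(x),\nu\big\rangle\,ds.
\]
As $V_3$ is a seminorm, the last claim follows from \eqref{eq:vara}.
\end{proof}

\subsection*{Step 2. Comparison of volumes}
We slice $A_\eps(x)$ parallel to a subspace $U$. The first condition below controls the projection of $A_\eps(x)$ on $U^\perp$, and the second controls the slices.

\begin{lem}[Comparison of volumes]\label{lem:vol}
Let $x\in\Rn$, $\eps>0$, $v=\sqrt\eps\,\nu$ and $x^+=x+v$. Suppose $U\subset\Rn$ is a linear subspace such that every $x'\in x+U^\perp$ with $d_\eps(x,x')\le r$ satisfies
\begin{gather}
|f_\eps(x')-f_\eps(x)|\le\theta^2,\label{eq:H1}\\
U\cap\theta^{-1}M_\eps(x)\cap P_{\theta\eps}(x')\subset e^{5\theta}P_{\eps/\theta^2}(x^+).\label{eq:H2}
\end{gather}
Then $|A_\eps(x^+)|\ge e^{-15n\theta}|A_\eps(x)|$.
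\end{lem}

\begin{proof}
Let $A=A_\eps(x)$ and $A^+=A_\eps(x^+)$, with centroids $c$ and $c^+$. Put
\[
g(y)=\frac1\eps\min_{y+U}D(x,\cdot),\qquad g^+(y)=\frac1\eps\min_{y+U}D(x^+,\cdot).
\]
These functions belong to $\Gamma_0(\Rn)$, since $D(x,\cdot)$ and $D(x^+,\cdot)$ have compact sublevel sets. Taking conjugates twice gives
\begin{equation}\label{eq:dual}
\eps g(y)=\sup_{w\in U^\perp}\Theta(w),\qquad\Theta(w)=\ip wy-K(x+w)+K(x),
\end{equation}
and likewise for $g^+$.

Fix $y$ in $A'=(1-\theta)A+\theta c$. By \eqref{eq:centroid}, $y+\frac{\theta\eps}{n+1}M_\eps(x)\subset A$. Hence \eqref{eq:kappa} yields
\begin{equation}\label{eq:coerc}
\Theta(w)\le\eps-\frac{\theta\eps}{n+1}\Vert w\Vert_{x,\eps}.
\end{equation}
If $\Theta(w)\ge-\eps/\theta$, it follows that $\Vert w\Vert_{x,\eps}\le2(n+1)\theta^{-2}$, and that $\kappa_x(w)=\ip w{y-u(x)}-\Theta(w)\le3(n+1)\theta^{-2}\eps$. Since $9(n+1)\le1/\theta$, Lemma~\ref{lem:metric}(iii) shows that
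\begin{equation}\label{eq:relevant}
\Theta(w)\ge-\eps/\theta\quad\Longrightarrow\quad d_\eps\big(x,x+(1-\theta^3)w\big)\le r.
\end{equation}

\emph{The projection.} Let $y^+=(1-\theta)y+\theta u(x+v/\theta)$. We claim that
\begin{equation}\label{eq:base}
g^+(y^+)\le g(y)+2\theta.
\end{equation}
The number $\eps g^+(y^+)$ is the supremum over $U^\perp$ of the concave function $\Xi(w)=\ip w{y^+}-K(x^++w)+K(x^+)$. Use \eqref{eq:f} at $x$ and at $x+w$, and the subgradient inequality for $K$ at $x+v/\theta$. This gives
\[
\Xi(w)\le(1-\theta)\Theta(w)+\frac\eps\theta\big(f_\eps(x+w)-f_\eps(x)\big).
\]
Let $w\in U^\perp$. If $\Theta(w)<-\eps/\theta$, then $\Xi(w)\le0$, because $0\le f_\eps\le\frac12$. Otherwise we use concavity, $\Xi(0)=0$, \eqref{eq:dual}, \eqref{eq:relevant} and \eqref{eq:H1} to get
\[
(1-\theta^3)\,\Xi(w)\le\Xi\big((1-\theta^3)w\big)\le(1-\theta)\eps g(y)+\theta\eps.
\]
This proves \eqref{eq:base}.

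\emph{The slices.} Let $y_0$ minimize $D(x,\cdot)$ on $y+U$, and put $h=1-g(y)+\theta\in[\theta,1+\theta]$. By \eqref{eq:coerc}, the supremum in \eqref{eq:dual} is attained at some $w\in U^\perp$. Then $\Theta(w)\ge0$, and $D(x+w,y_0)=0$ by \eqref{eq:three}. Put $x'=x+(1-\theta^3)w$. By \eqref{eq:relevant}, $d_\eps(x,x')\le r$. By convexity of $D(\cdot,y_0)$,
\[
D(x',y_0)\le\theta^3\eps\le\theta^2h\eps.
\]
Let $y_1\in A\cap(y+U)$. Since $w\perp U$, \eqref{eq:three} gives
\[
D(x',y_1)=D(x',y_0)+D(x,y_1)-D(x,y_0)\le h\eps.
\]
So $(y_1-y_0)/(h\eps)$ belongs to $P_{h\eps}(x')\subset P_{\theta\eps}(x')$. It also belongs to $U\cap\theta^{-1}M_\eps(x)$. By \eqref{eq:H2},
\[
y_1-y_0=\lambda(a-a'),\qquad\lambda=e^{5\theta}h\theta^2,\qquad D(x^+,a)\le\eps/\theta^2,\qquad a'\in A^+.
\]
By \eqref{eq:centroid}, $-a'=na''-(n+1)c^+$ for some $a''\in A^+$. Let $y_0^+$ minimize $D(x^+,\cdot)$ on $y^++U$. Since $(n+1)\lambda\le\theta$, the point
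\[
y_1^+=\frac{y_0^++y_1-y_0+\theta c^+}{1+\theta}=\frac{y_0^++\lambda a+n\lambda a''+(\theta-(n+1)\lambda)c^+}{1+\theta}
\]
is a convex combination of $y_0^+$, $a$, $a''$ and $c^+$. By \eqref{eq:base},
\[
D(x^+,y_1^+)/\eps\le g(y)+2\theta+e^{5\theta}h+\theta\le1+11\theta.
\]

\emph{Conclusion.} For each $y\in A'$, the slice of $A_{(1+11\theta)\eps}(x^+)$ parallel to $U$ through $(y^++\theta c^+)/(1+\theta)$ contains a translate of $(1+\theta)^{-1}(A\cap(y+U))$. The map $y\mapsto(y^++\theta c^+)/(1+\theta)$ is a homothety of ratio $(1-\theta)/(1+\theta)$. By \eqref{eq:scale} and Fubini's theorem,
\[
(1+11\theta)^n|A^+|\ge|A_{(1+11\theta)\eps}(x^+)|\ge\Big(\frac{1-\theta}{1+\theta}\Big)^n|A'|=\frac{(1-\theta)^{2n}}{(1+\theta)^n}|A|.
\]
The lemma follows.
\end{proof}

\subsection*{Step 3. Stopping times}
Let $\eps_k=2^{-k}\eps_0$, and write $d_k$, $M_k$, $f_k$ for $d_{\eps_k}$, $M_{\eps_k}$, $f_{\eps_k}$. Both $d_k$ and $M_k(x)$ increase with $k$. A \emph{box} is a pair $(z,j)$, where $z\in\Rn$ and $j\ge0$ is an integer called its time. The \emph{weight} of a countable family $\cF$ of boxes is
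\[
W(\cF)=\sum_{(z,j)\in\cF}|\cC(z,\eps_j)|.
\]
Let $\Omega(z,j)=\{x:d_j(x,z)\le2r+2\}$. By Lemma~\ref{lem:metric}(ii),
\begin{equation}\label{eq:Omega}
\Omega(z,j)-z\subset\theta^{-13}\big(\cC(z,\eps_j)-z\big).
\end{equation}

\begin{lem}[Stopping boxes]\label{lem:stop}
Let $(z,j)$ be a box and $(\mathcal X,\rho)$ a metric space. For $k\ge j$, let $X_k\colon\Rn\to\mathcal X$ be $\theta^{-5}$-Lipschitz for $d_k$. Let $N$ be a measurable function on $\Omega(z,j)$ such that $N(x)$ bounds the number of pairs in every chain $j\le a_1<b_1\le a_2<b_2\le\cdots$ with $\rho(X_{a_i}(x),X_{b_i}(x))>1$ for all $i$. Then there is a countable family $\cF$ of boxes, containing $(z,j)$, with the following properties.
\begin{enumerate}
\item[(i)] $W(\cF)\le\theta^{-5n}\int_{\Omega(z,j)}(2+N)\,dx$.
\item[(ii)] Let $d_j(x,z)\le2r+1$ and $j\le l\le k$. If no $(z',j')\in\cF$ satisfies both $l<j'\le k$ and $d_{j'}(x,z')\le1$, then $\rho(X_l(x),X_k(x))\le3$.
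\end{enumerate}
\end{lem}

\begin{proof}
Put $\gamma=\theta^5$. We select the boxes of time $k=j+1,j+2,\dots$ in turn. Let $l_k(x)$ be the largest $j'\in(j,k)$ such that some selected box $(z',j')$ has $d_{j'}(x,z')<2\gamma$. If there is none, let $l_k(x)=j$. Define
\[
Z_k=\big\{x:d_j(x,z)\le2r+1,\ \operatorname{diam}\{X_i(x):l_k(x)\le i\le k\}>3\big\}.
\]
Select the boxes $(z',k)$, where $z'$ runs over a maximal subset of $Z_k$ with mutual $d_k$-distances at least $2\gamma$. Let $\cF$ consist of $(z,j)$ and all selected boxes.

In the situation of (ii) with $l<k$, we have $l_k(x)\le l$, and $x\notin Z_k$ by maximality. This proves (ii).

To a selected box $(z',k)$ attach the ball $\{x:d_k(x,z')<\gamma\}$. It lies in $\Omega(z,j)$ and has measure at least $\gamma^n|\cC(z',\eps_k)|$, by Lemma~\ref{lem:metric}(i). Balls of the same time are disjoint, so $\cF$ is countable. Suppose $x$ lies in the balls of $(z_1,k_1)$ and $(z_2,k_2)$, with $k_1<k_2$. Then $d_{k_1}(z_1,z_2)<2\gamma$, so $l_{k_2}(z_2)\ge k_1$. Hence $\rho(X_a(z_2),X_b(z_2))>3$ for some $k_1\le a<b\le k_2$. The Lipschitz bound then gives $\rho(X_a(x),X_b(x))>1$. Therefore $x$ lies in at most $N(x)+1$ balls. Together with $\cC(z,\eps_j)\subset\Omega(z,j)$, this proves (i).
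\end{proof}

Let $\cC=\cC(x_0,\eps_0)$, and let $\cC^*=x_0+2(\cC-x_0)$ be its double. Define the exceptional set
\[
\mathcal B_\nu=\big\{(x,\eps)\in\Rn\times(0,+\infty):|A_\eps(x+\sqrt\eps\,\nu)|<e^{-15n\theta}|A_\eps(x)|\big\}.
\]
It is open, since $|A_\eps(x)|$ is continuous in $(x,\eps)$ by \eqref{eq:scale} and the continuity of $d_\eps$.

\begin{lem}[Packing of the exceptional set]\label{lem:pack}
We have
\[
\sum_{k\ge0}|\{x\in\cC^*:(x,\eps_k)\in\mathcal B_\nu\}|\le\theta^{-Cn^2}|\cC|.
\]
\end{lem}

\begin{proof}
\emph{Construction of the families.} We build families of boxes $\cF_0\subset\cF_1\subset\dots\subset\cF_n$.

To get $\cF_0$, apply Lemma~\ref{lem:stop} to the box $(x_0,0)$, with $X_k=f_k$ and $\rho(s,s')=|s-s'|/\theta^3$. We can take $N=\theta^{-9}V_3(f_k:k\ge0)^3$. By Lemma~\ref{lem:f}, \eqref{eq:Omega} and \eqref{eq:PM}, $W(\cF_0)\le\theta^{-Cn}|\cC|$.

Given $\cF_{i-1}$, apply Lemma~\ref{lem:stop} to each $(z,j)\in\cF_{i-1}$ with
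\begin{equation}\label{eq:X}
X_k(x)=P_{\theta\eps_k}(x)\cap\theta^{-27n}M_j(z).
\end{equation}
Here $\mathcal X$ is the set of convex bodies with $0$ in their interior, and
\[
\rho(X,X')=\theta^{-1}\min\{s\ge0:X\subset e^sX',\ X'\subset e^sX\}.
\]
The Lipschitz condition holds by Lemma~\ref{lem:metric}(iv). Let $\cF_i$ be the union of the resulting families.

We now bound $N$ for these data. The bodies $X_k(x)$ increase with $k$, and $-\theta^2X_k(x)\subset X_k(x)$ by \eqref{eq:PM}. Suppose $X\subset X'$ are two of them with $\rho(X,X')>1$. There is a linear form $\ell$ with $\max_{X'}\ell=1$ and $\max_X\ell<e^{-\theta}$. Note that $\ell\ge-\theta^{-2}$ on $X'$. Let $q\in X'$ satisfy $\ell(q)=1$, and let $\lambda=\theta^3/4$. On the subset $(1-\lambda)q+\lambda X'$ of $X'$ we have $\ell\ge1-\theta/2\ge e^{-\theta}$, so this subset misses $X$. Thus $|X|\le(1-\lambda^n)|X'|$.

On the other hand, for $x\in\Omega(z,j)$ and $k\ge j$, Lemma~\ref{lem:metric}(iv) and \eqref{eq:PM} give
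\[
\theta^{27}M_j(z)\subset X_k(x)\subset\theta^{-27n}M_j(z).
\]
So we can take $N=27n(n+1)\lambda^{-n}\ln(1/\theta)\le\theta^{-Cn}$. By \eqref{eq:Omega}, $W(\cF_i)\le\theta^{-Cn}W(\cF_{i-1})$. Hence
\begin{equation}\label{eq:weight}
W(\cF_n)\le\theta^{-Cn^2}|\cC|.
\end{equation}

\emph{Good pairs.} Say that a box $(z,j)$ is \emph{near} $x$ if $d_j(x,z)\le r+1$. The box $(x_0,0)$ is near every $x\in\cC^*$. For $x\in\cC^*$, call $(x,k)$ \emph{good} if every box $(z,j)\in\cF_n$ near $x$ with $j\le k$ has $\eps_j\ge\theta^{-12}\eps_k$. One box $(z,j)$ spoils at most $1+12\log_2(1/\theta)$ values of $k$, and it does so only for $x\in\Omega(z,j)$. By \eqref{eq:Omega} and \eqref{eq:weight},
\[
\sum_{k\ge0}|\{x\in\cC^*:(x,k)\text{ is not good}\}|\le\theta^{-Cn^2}|\cC|.
\]
It remains to verify the hypotheses of Lemma~\ref{lem:vol}, with $\eps=\eps_k$, at a good pair $(x,k)$.

\emph{Choice of the subspace.} Let $j_i$ be the largest time at most $k$ of a box in $\cF_i$ near $x$. Then $j_0\le\dots\le j_n\le k$. Write $M_l=M_l(x)$. We claim that there are $i\in\{0,\dots,n\}$ and a subspace $U$ of dimension $i$ such that
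\begin{equation}\label{eq:U}
M_{j_i}\subset U+\theta^{12}M_k,\qquad\text{and}\qquad U\cap M_k\subset\theta^{-13n}M_{j_{i-1}}\ \text{ if }i\ge1.
\end{equation}
Start with $U_0=\{0\}$. If $M_{j_i}\subset U_i+\theta^{12}M_k$, stop. This happens at $i=n$ at the latest. Otherwise choose $q\in M_{j_i}$ outside $U_i+\theta^{12}M_k$, and put $U_{i+1}=U_i+\R q$.

Let $L_i=(1+\theta^{-12})^i-1$. Suppose $U_i\cap M_k\subset L_iM_{j_i}$, as is the case for $i=0$. If $q'+\lambda q\in M_k$ with $q'\in U_i$, then $|\lambda|\le\theta^{-12}$ by the choice of $q$. Since $q\in M_k$, we also have $q'\in(1+\theta^{-12})M_k$. Therefore
\[
U_{i+1}\cap M_k\subset\big((1+\theta^{-12})L_i+\theta^{-12}\big)M_{j_i}=L_{i+1}M_{j_i}\subset L_{i+1}M_{j_{i+1}}.
\]
As $L_n\le\theta^{-13n}$, the claim follows by induction.

\emph{Verification of \eqref{eq:H1} and \eqref{eq:H2}.} Let $x'=x+w$, with $w\in U^\perp$ and $d_k(x,x')\le r$. By Lemma~\ref{lem:metric}(ii), $\Vert w\Vert_{x,\eps_k}\le2\theta^{-6}$. The first inclusion in \eqref{eq:U} then gives $\Vert w\Vert_{x,\eps_{j_i}}\le2\theta^6$. Since the pair is good, \eqref{eq:PM} gives $\Vert x^+-x\Vert_{x,\eps_{j_i}}\le3\theta^6$. By Lemma~\ref{lem:metric}(i),
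\begin{equation}\label{eq:close}
d_{j_i}(x,x')\le\theta^5,\qquad d_{j_i}(x,x^+)\le\theta^5.
\end{equation}
No box $(z',j')\in\cF_i$ has $j_i<j'\le k$ and $d_{j'}(x',z')\le1$, because such a box would be near $x$. The same is true with $x$ in place of $x'$.

Since $\cF_0\subset\cF_i$, Lemma~\ref{lem:stop}(ii) for the box $(x_0,0)$ gives $|f_k-f_{j_i}|\le3\theta^3$ at both $x$ and $x'$. With \eqref{eq:close} and Lemma~\ref{lem:f}, we get $|f_k(x')-f_k(x)|\le7\theta^3\le\theta^2$. This is \eqref{eq:H1}.

If $i=0$, then $U=\{0\}$ and \eqref{eq:H2} is trivial. If $i\ge1$, let $(z,j_{i-1})\in\cF_{i-1}$ be near $x$, and let $X_l$ be the data \eqref{eq:X} of this box. By \eqref{eq:U} and Lemma~\ref{lem:metric}(iv),
\[
U\cap\theta^{-1}M_k(x)\subset\theta^{-13n-1}e^{2r+2}M_{j_{i-1}}(z)\subset\theta^{-27n}M_{j_{i-1}}(z).
\]
So the left-hand side of \eqref{eq:H2} is contained in $X_k(x')$. Also $d_{j_{i-1}}(x',z)\le2r+1$. Lemma~\ref{lem:stop}(ii) and \eqref{eq:close} now give
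\[
X_k(x')\subset e^{3\theta}X_{j_i}(x')\subset e^{5\theta}X_{j_i}(x^+)\subset e^{5\theta}P_{\theta\eps_{j_i}}(x^+)\subset e^{5\theta}P_{\eps_k/\theta^2}(x^+).
\]
The last inclusion uses $\eps_{j_i}\ge\theta^{-12}\eps_k$. This is \eqref{eq:H2}, and so $(x,\eps_k)\notin\mathcal B_\nu$ by Lemma~\ref{lem:vol}.
\end{proof}

Let $\mm$ be the measure $dx\,d\eps/\eps$ restricted to $\cC^*\times(0,\eps_0]$. For $s\in[1,2]$, the cell $\cC(x_0,s\eps_0)$ contains $\cC$ and has measure at most $2^n|\cC|$. Apply Lemma~\ref{lem:pack} with $s\eps_0$ in place of $\eps_0$, and integrate against $ds/s$. We obtain
\begin{equation}\label{eq:cont}
\mm(\mathcal B_\nu)\le\theta^{-Cn^2}|\cC|\qquad\text{whenever }0<\nrm\nu\le1.
\end{equation}

\subsection*{Step 4. The posterior mean and covariance}
Define $\psi_\eps$ by
\begin{equation}\label{eq:psi}
e^{\psi_\eps(x)}=\int e^{-D(x,y)/\eps}\,dy=\int_0^\infty e^{-h}|A_{h\eps}(x)|\,dh,\qquad\text{so that}\qquad\eps\nabla\psi_\eps=u_{PM}-u.
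\end{equation}
By \eqref{eq:scale}, $\mathbb E_J[e^{D/(2\eps)}]=e^{\psi_{2\eps}-\psi_\eps}\le2^n$. Put $\xi=(y-u(x))/\sqrt\eps$, so that $\nrm\xi^2\le2D/\eps$. Each moment of $D/\eps$ and of $\xi$ is thus bounded in terms of $n$ and its order.

Now $\nabla u_{PM}=\Cov_J(\xi)$, and $\sqrt\eps\,\nabla^2u_{PM}$ is the tensor of third central moments of $\xi$. Also $\eps\,\partial_\eps\mathbb E_J[\varphi]=\Cov_J(\varphi,D/\eps)$ for every polynomial $\varphi(y)$. Since $u$ is $1$-Lipschitz, $\nabla^hu$ is bounded and Lipschitz in $\ln h$. With $G=\nabla u_{PM}-\nabla^{\sqrt\eps}u$, so that $\cE_2=\nrm G$, we conclude that
\begin{equation}\label{eq:smooth}
\begin{gathered}
\cE_1+\cE_2+\nrm{\nabla u_{PM}}+\sqrt\eps\,\nrm{\nabla^2u_{PM}}\le C_n,\\
\cE_1\text{ and }G\text{ are $C_n$-Lipschitz functions of }\ln\eps.
\end{gathered}
\end{equation}

\emph{Proof of Theorem~\ref{thm:main}(i).} Fix a unit vector $\nu$ and let $w=\sqrt{\theta\eps}\,\nu$. For $h\ge\theta$, the vector $\nu_h=\sqrt{\theta/h}\,\nu$ has norm at most $1$, and $w=\sqrt{h\eps}\,\nu_h$. Let $\beta(x,\eps)$ be the Lebesgue measure of the set of $h\in[\theta,1/\theta]$ such that $(x,h\eps)\in\mathcal B_{\nu_h}$. By \eqref{eq:cont} and the dilation invariance of $d\eps/\eps$,
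\[
\int\beta\,d\mm\le\theta^{-1}\big(\theta^{-Cn^2}+2^n\ln(1/\theta)\big)|\cC|.
\]
So $\beta\le\theta$ outside a set of $\mm$-measure at most $\theta^{-Cn^2}|\cC|$.

We have $e^{\psi_\eps(x)}\ge e^{-1}|A_\eps(x)|$. By \eqref{eq:scale}, the probability density $h\mapsto e^{-h-\psi_\eps(x)}|A_{h\eps}(x)|$ is therefore at most $C_ne^{-h/2}$. Where $\beta\le\theta$, formula \eqref{eq:psi} thus gives
\[
e^{\psi_\eps(x+w)-\psi_\eps(x)}\ge e^{-15n\theta}(1-C_n\theta).
\]
If $\theta$ is small in terms of $n$, it follows that $\psi_\eps(x+w)-\psi_\eps(x)\ge-C_n\theta$. By \eqref{eq:smooth}, $\eps\nabla\psi_\eps$ is $C_n$-Lipschitz. Hence
\[
\ip{u_{PM}-u}w\ge\eps\big(\psi_\eps(x+w)-\psi_\eps(x)\big)-C_n\nrm w^2\ge-C_n\theta\eps.
\]
Taking $\nu=\pm e_1,\dots,\pm e_n$, we find that $\cE_1\le C_n\sqrt\theta$ outside a set of $\mm$-measure at most $\theta^{-Cn^2}|\cC|$. Choose $\theta$ to be a small multiple of $\delta^2$, with a factor depending only on $n$. This gives
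\begin{equation}\label{eq:E1}
\mm\{\cE_1>\delta\}\le C_n\delta^{-Cn^2}|\cC|\qquad(0<\delta\le1).
\end{equation}
Since $\cE_1\le C_n$, part (i) follows when $C_0$ is large enough.

\emph{Proof of Theorem~\ref{thm:main}(ii).} Let $x\in\cC$, $0<\delta\le\frac1{12}$ and $\sigma=\sqrt\eps\le\sqrt{\eps_0}$. Then $x+\delta\sigma e_i\in\cC^*$ by \eqref{eq:PM}. Taylor's formula and \eqref{eq:smooth} give
\[
\nrm{Ge_i}\le C_n\delta+\frac{\cE_1(x,\eps)+\cE_1(x+\delta\sigma e_i,\eps)}\delta+\nrm{a^{e_i}_{\delta\sigma}(x)-a^{e_i}_\sigma(x)}.
\]
By \eqref{eq:E1} with $\delta^2$ in place of $\delta$, the second term is at most $2\delta$ outside a set of $\mm$-measure at most $C_n\delta^{-Cn^2}|\cC|$. For the third term, group the values of $\sigma$ into geometric sequences of ratio $\delta$. This gives
\[
\int_0^{\sqrt{\eps_0}}\nrm{a^{e_i}_{\delta\sigma}-a^{e_i}_\sigma}^3\,\frac{d\sigma}\sigma\le\ln(1/\delta)\,V_3(a_h^{e_i}:0<h\le\sqrt{\eps_0})^3.
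\]
By \eqref{eq:vara} and \eqref{eq:PM},
\begin{equation}\label{eq:varC}
\int_\cC V_3(a_h^{e_i}(x):0<h\le\sqrt{\eps_0})^3\,dx\le C_n|\cC|.
\end{equation}
So the third term is at most $\delta$ outside a set of $\mm$-measure at most $C_n\delta^{-4}|\cC|$. Thus $\cE_2$ satisfies \eqref{eq:E1} on $\cC\times(0,\eps_0]$. If $C_0$ is large enough, then
\begin{equation}\label{eq:E2}
\int_\cC\int_0^{\eps_0}\cE_2^{p-1}\,\frac{d\eps}\eps\,dx\le C_n|\cC|.
\end{equation}
Since $\cE_2\le C_n$, this implies part (ii).

\emph{Proof of Theorem~\ref{thm:main}(iii).} A real Lipschitz function $\varphi$ satisfies
\[
|\varphi(b)-\varphi(a)|^p\le2^{p-1}\big|(|\varphi|^{p-1}\varphi)(b)-(|\varphi|^{p-1}\varphi)(a)\big|\le2^{p-1}p\int_a^b|\varphi|^{p-1}|\varphi'|.
\]
Apply this to the entries of $G$ as functions of $\ln\eps$. By \eqref{eq:smooth} and \eqref{eq:E2}, $\int_\cC V_p(G)^p\,dx\le C_n|\cC|$. The same bound holds for $\nabla^{\sqrt\eps}u$ by \eqref{eq:varC}, because this matrix is bounded and $p\ge3$. Since $\nabla^2S_\eps=I-G-\nabla^{\sqrt\eps}u$, part (iii) follows. \qed

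\section{Proof of Proposition~\ref{prop:opt}}\label{app:B}

We start from a prior with flat pieces at all scales, and we lower it at their centers by an oscillating amount of relative size $\alpha$. This moves the posterior mean by about $\alpha\sqrt\eps$. It affects the MAP estimate only for a proportion $O(\alpha^{n-1})$ of the data, so it can be repeated at many scales. We take $t=1$ and keep the notation $D$ and $\psi_\eps$ of Appendix~\ref{app:A}.

\subsection*{Step 1. The prior}
Let $m=n-1$ and write $y=(y_1,\eta)\in\R\times\R^m$. Let $\chi\colon[0,1]\to[0,1]$ be the Cantor function, and put
\[
g(\eta)=\sum_{i=1}^m\int_0^{\eta_i}\chi,\qquad J_0(y)=\tfrac12y_1^2+g(\eta)\qquad(\eta\in[0,1]^m),
\]
with $J_0=+\infty$ elsewhere. Write $B(\eta',\eta)=g(\eta')-g(\eta)-\ip{\nabla g(\eta)}{\eta'-\eta}\ge0$.

A \emph{cube of level $k$} is a product $Q$ of $m$ intervals of length $3^{-k}$ from the $k$-th stage of the Cantor construction. The map $\nabla g$ sends these cubes onto the $2^{km}$ dyadic cubes of side $2^{-k}$. Let $\eta_Q$ and $s_Q$ be the centers of $Q$ and $\nabla g(Q)$. On the concentric cube $\frac13Q$, the function $g$ is affine with gradient $s_Q$. Since $B(\cdot,\eta)$ is affine and non-negative there,
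\begin{equation}\label{eq:safe}
B(\eta_Q,\eta)\ge\tfrac16\,3^{-k}\,\Vert\nabla g(\eta)-s_Q\Vert_\infty .
\end{equation}

Let $\alpha_j=a\,(j\ln^2(j+1))^{-1/m}$ for $j\ge1$, with $a>0$ so small that $\sum_j(16\alpha_j)^m\le2^{-m-1}$. Put $c=\frac12e^{-4m}54^{-m}$, and fix $\ell\ge4$ with $(c+4)\ell^{-2}\le c/4$. Let $\vartheta\colon\R\to[0,1]$ be smooth and $6\ell$-periodic, with $|\vartheta''|\le1$, with $\vartheta=0$ on $[-\ell,\ell]$, and with $\vartheta=1$ on $[2\ell,4\ell]$.

We choose levels $1=k_1<k_2<\cdots$, and in this appendix we put $\eps_j=6^{-k_j}$. Given $k_{j-1}$, let $\delta_j=2\alpha_{j-1}2^{-k_{j-1}}$. By uniform continuity of $\chi$, there is $\mu_j>0$ such that $\Vert\nabla g(\eta)-\nabla g(\eta')\Vert_\infty\ge\delta_j$ implies $\frac12\nrm{\eta-\eta'}^2\ge\mu_j$. Take $k_j$ so large that
\begin{equation}\label{eq:sparse}
4\eps_j\le\alpha_{j-1}^2\eps_{j-1},\quad 2\eps_j\le\mu_j,\quad e^{-\mu_j/(2\eps_j)}\le\alpha_j^2e^{-4m}3^{-mk_j},\quad\omega(\eps_j)\le\alpha_j/j.
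\end{equation}
Put $\vartheta_j(y_1)=\alpha_j\eps_j\vartheta(y_1/\sqrt{\eps_j})$. Let $J$ be the largest lower semicontinuous convex function such that $J\le J_0$ and
\[
J(y_1,\eta_Q)\le J_0(y_1,\eta_Q)-\vartheta_j(y_1)\quad\text{for all $y_1$, all $j$, and all cubes $Q$ of level $k_j$}.
\]
Then $J_0-1\le J\le J_0$. So $J$ is bounded below and satisfies (A1)--(A2).

Call $\eta$ \emph{$i$-safe} if $\Vert\nabla g(\eta)-s_Q\Vert_\infty\ge6\alpha_i2^{-k_i}$ for all cubes $Q$ of level $k_i$. In that case \eqref{eq:safe} gives $B(\eta_Q,\eta)\ge\alpha_i\eps_i$ for these cubes. Suppose $\eta$ is $i$-safe for all $i<j$. Then the convex function
\[
(y_1,\eta')\mapsto\tfrac12y_1^2+g(\eta)+\ip{\nabla g(\eta)}{\eta'-\eta}-\vartheta_j(y_1)-\eps_{j+1}
\]
satisfies all the constraints that define $J$. Therefore
\begin{equation}\label{eq:deficit}
(J_0-J)(y_1,\eta)\le\vartheta_j(y_1)+\eps_{j+1}\le\eps_j.
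\end{equation}
If $\eta$ is $i$-safe for every $i$, the last two terms of that function can be omitted. In that case $J=J_0$ at $(y_1,\eta)$, and $(y_1,\nabla g(\eta))$ is a subgradient of $J$ there.

\subsection*{Step 2. The data}
Fix $j\ge2$. Let $\Sigma_j$ be the compact set of $\bar\eta\in[0,1]^m$ for which $\bar s=\nabla g(\bar\eta)$ has two properties:
\begin{itemize}
\item $\Vert\bar s-s_Q\Vert_\infty\ge8\alpha_i2^{-k_i}$ for all $i$ and all cubes $Q$ of level $k_i$;
\item $\Vert\bar s-s_{\bar Q}\Vert_\infty\le2^{-k_j}/4$ for some cube $\bar Q$ of level $k_j$.
\end{itemize}
Note that $\bar\eta\in\bar Q$. We have $|\nabla g(\Sigma_j)|\ge2^{-m}-\sum_i(16\alpha_i)^m\ge2^{-m-1}$. The map $\eta+\nabla g(\eta)\mapsto\nabla g(\eta)$ is $1$-Lipschitz. Hence the set
\[
Y_j=\{\bar\eta+\nabla g(\bar\eta):\bar\eta\in\Sigma_j\}\subset[0,2]^m
\]
also has measure at least $2^{-m-1}$.

Let $\bar\eta\in\Sigma_j$, $x=(x_1,\bar\eta+\bar s)$ and $\eps\in[\eps_j/2,\eps_j]$. By Step 1, $u_{MAP}(x)=(x_1/2,\bar\eta)$. With $H(\eta)=B(\eta,\bar\eta)+\frac12\nrm{\eta-\bar\eta}^2$, we get
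\[
e^{\psi_\eps(x)}=\int_\R e^{-(y_1-x_1/2)^2/\eps}\,T(y_1)\,dy_1,\qquad T(y_1)=\int_{[0,1]^m}e^{-(H(\eta)-(J_0-J)(y_1,\eta))/\eps}\,d\eta.
\]

\subsection*{Step 3. Bounds for $T$}
Let $Z=\int_{[0,1]^m}e^{-H/\eps}\,d\eta$. On $\bar Q$ we have $H\le2m\eps_j$. Outside the $i$-th side $I_i$ of $\bar Q$ we have $|\chi-\bar s_i|\ge2^{-k_j}/4$. Hence $H(\eta)\ge2^{-k_j-2}\sum_i\operatorname{dist}(\eta_i,I_i)$, and so
\[
e^{-4m}3^{-mk_j}\le Z\le9^m3^{-mk_j}.
\]

Each point of $\frac16\bar Q$ is the midpoint of $\eta_{\bar Q}$ and a point of $\frac13\bar Q$, where $g$ is affine. By convexity of $J$, it follows that $J_0-J\ge\vartheta_j(y_1)/2$ on $\frac16\bar Q$. Since $J_0-J\ge0$ everywhere,
\begin{equation}\label{eq:Tlow}
T(y_1)\ge Z\big(1+c\,\alpha_j\vartheta(y_1/\sqrt{\eps_j})\big).
\end{equation}

For the upper bound, let $O=\{\eta\in[0,1]^m:\Vert\nabla g(\eta)-\bar s\Vert_\infty\le\delta_j\}$. Its points are $i$-safe for all $i<j$, so \eqref{eq:deficit} holds on $O$. The function $\eta\mapsto H(\eta)-(J_0-J)(y_1,\eta)$ is convex and vanishes at $\bar\eta$. A segment from $\bar\eta$ to a point outside $O$ contains a point where $\Vert\nabla g-\bar s\Vert_\infty=\delta_j$, and there this function is at least $\mu_j-\eps_j\ge\mu_j/2$. So it is at least $\mu_j/2$ outside $O$. By \eqref{eq:sparse}, the complement of $O$ contributes at most $\alpha_j^2Z$ to $T$. On $O$ we use \eqref{eq:deficit}, \eqref{eq:sparse} and $e^s\le1+2s$ for $s\in[0,1]$. Altogether,
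\begin{equation}\label{eq:Tup}
T(y_1)\le Z\big(1+4\alpha_j\vartheta(y_1/\sqrt{\eps_j})+2\alpha_j^2\big).
\end{equation}

\subsection*{Step 4. Conclusion}
Let $x_1=6\ell\sqrt{\eps_j}\,i$, where $i$ is an integer. Consider the mean of $\vartheta(y_1/\sqrt{\eps_j})$ under the Gaussian weight $e^{-(y_1-x_1/2)^2/\eps}$. By Chebyshev's inequality, it is at most $\ell^{-2}$ for even $i$ and at least $1-\ell^{-2}$ for odd $i$. By \eqref{eq:Tlow}, \eqref{eq:Tup} and the choice of $\ell$, the values of $\psi_\eps$ at two consecutive such points differ by at least $c\alpha_j/2$ once $j$ is large.

By \eqref{eq:psi}, $\cE_1\ge\sqrt\eps\,|\partial_{x_1}\psi_\eps|$. Hence $\int_0^1\cE_1\,dx_1\ge c'\alpha_j$, where $c'>0$ depends only on $n$. For $q\ge1$ and large $j$, Jensen's inequality now gives
\[
\int_{[0,1]\times Y_j}\cE_1(x,1,\eps)^q\,dx\ge2^{-m-1}(c'\alpha_j)^q\qquad\text{for all }\eps\in[\eps_j/2,\eps_j].
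\]
Part (i) follows because $\sum_j\alpha_j^q=+\infty$ for $q<m$. Part (ii) follows from the case $q=1$ and the last condition in \eqref{eq:sparse}. \qed

\end{document}
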